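\documentclass[11pt]{article}

\usepackage[left=2.2cm,right=2.2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\LFP}{\mathrm{LFP}}
\newcommand{\GFP}{\mathrm{GFP}}
\newcommand{\lfp}{\mathsf{lfp}}
\newcommand{\gfp}{\mathsf{gfp}}
\newcommand{\pick}{\mathsf{pick}}
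\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\Next}{{\bigcirc}}
\allowdisplaybreaks

\title{A decidability criterion for coalgebraic higher-order\\ modal fixed-point logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when model checking is decidable for coalgebraic higher-order modal fixed-point logic with continuous connectives and modalities, over any set functor and any complete lattice. It is decidable if and only if it is decidable for modal formulas and unfolding all fixed points a computable number of times gives the right answer. The number of unfoldings needed is at most exponential in the space that an arbitrary model checker uses on polynomially larger inputs. Without any continuity assumption, the same criterion holds for deciding whether two formulas have the same value.
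\end{abstract}

\tableofcontents

\section{Introduction}

The higher-order modal fixed-point logic (HFL) of \citet{VV} can be model checked on finite transition systems for a simple reason: each type denotes a finite lattice, so each fixed point can be found by iteration. For its probabilistic version, model checking on finite Markov chains is undecidable \citep[Corollary~3.6]{MKT}. \citet{TBG} placed both logics in one coalgebraic framework, whose parameters are a set functor, a complete lattice of truth values and a set of monotone modalities. They asked under which conditions its model-checking problem is decidable \citep[Question~4.2]{TBG}.

Several fragments suggest that iteration should not be the whole answer. The probabilistic $\mu$-calculus of \citet{CKP} is decidable, although its fixed points need not be reached in finitely many steps. Over the lattice $\omega+1$, one can decide whether a limit is infinite for distance automata \citep{Hash}, for word languages of recursion schemes \citep{CPSW}, and for alternating cost automata running on safe recursion schemes \citep[Theorem~3.1]{BCCP}. Negative results, such as that of \citet{MKT} or the undecidability of tree equivalence for recursion schemes \citep{XS}, concern particular interpretations. One might therefore hope for lattices and modalities over which some method of computing limits handles the full logic.

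We show that, for continuous connectives and modalities, no such method can succeed where iteration fails. \emph{If any algorithm solves the model-checking problem, then so does unfolding every fixed point a computable number of times and checking the resulting modal formula} (Theorem~\ref{main}). An algorithm running in space $g$ yields the bound $2^{O(g(\mathrm{poly}(\ell)))}$ on the number of unfoldings for inputs of length $\ell$. There is no restriction on the functor, the size of the coalgebras, the order or the alternation of fixed points. If the task is to decide whether two formulas have the same value, then the criterion holds for all monotone modalities, including threshold operators.

In two settings with finitely many modalities, we deduce that model checking on a given coalgebra is decidable exactly when modal formulas take only finitely many values on it. The first is that of chain-valued logics which are closed under duals and can compare predicates (Theorem~\ref{negation}). In particular, a rooted transition system over a finite alphabet has a decidable HFL theory if and only if it is bisimilar to a finite one. The second is that of $(\omega+1)$-valued logics on finite coalgebras whose states are named by formulas (Theorem~\ref{omega}). Finiteness is not the criterion in general (Example~\ref{infinite}).

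The proof shows that HFL can express ``iterate this function $n$ times'' in every complete lattice, where $n\le\omega$ is the supremum of the counter values of a given machine. A machine can then ask the model checker about unfoldings whose depth is that machine's own memory use. This use of self-reference follows the classical proofs that effective operations are continuous \citep{MS,KLS}. Those proofs work in a universal programming language, which HFL is not, and Section~\ref{sec:iter} supplies what is needed in its place. We also use logical relations throughout \citep{Plotkin,Statman}. Boundedness of inductions has long been compared with \emph{definability}, for instance in McColm's conjecture \citep{GIS,BK} and in the theory of program schemes \citep{Urz}. Here it is compared with decidability.

\section{Syntax and semantics}

Fix a set functor $F$, a complete lattice $\B$ and a countable set $\Mod$ of monotone predicate liftings for $F$ with respect to $\B$, named by finite words. Types and formulas are those of \citet[Section~2]{TBG}:
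\begin{align*}
\tau&::=\bullet\mid\tau\to\tau,\\
\varphi&::=\top\mid\bot\mid X\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\heartsuit(\varphi,\dots,\varphi)\mid\lambda X^\tau.\varphi\mid\varphi\,\varphi\mid\mu X^\tau.\varphi\mid\nu X^\tau.\varphi .
\end{align*}
Formulas are simply typed, with connectives and modalities acting at type $\bullet$. We omit type annotations that can be inferred. Put $\ord(\bullet)=0$ and $\ord(\sigma\to\tau)=\max(\ord(\sigma)+1,\ord(\tau))$. As in \citet{MKT}, the \emph{order} of a formula is the largest order of the type of a subformula, closed or not.

A \emph{sentence} is a closed formula of type $\bullet$. A \emph{modal formula} is a sentence built from $\top,\bot,\land,\lor$ and the modalities alone. Every sentence without fixed points $\beta$-normalises to a modal formula.

\begin{definition}
An \emph{algebra} is a complete lattice $L$ with a monotone map $L^n\to L$ for each modality symbol of arity $n$. Its \emph{operations} are these maps together with $\top,\bot,\land,\lor$. It is \emph{continuous} if each operation preserves suprema of increasing sequences and infima of decreasing sequences of tuples.
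\end{definition}

Let $L_\bullet=L$, and let $L_{\sigma\to\tau}$ be the complete lattice of monotone maps $L_\sigma\to L_\tau$, ordered pointwise. Given values for its free variables, a formula $\varphi$ of type $\tau$ has a value $\sem\varphi\in L_\tau$, which is monotone in those variables. The binders $\mu$ and $\nu$ are interpreted by the least and greatest fixed-point operators $\LFP$ and $\GFP$. We often write a formula for its value.

An $F$-coalgebra $\Sy=(S,\sigma)$ gives the algebra $\B^S$, in which $\heartsuit$ sends $(h_1,\dots,h_n)$ to $\heartsuit_S(h_1,\dots,h_n)\circ\sigma$. Values in this algebra are the semantics $\sem\varphi_\Sy$ of \citet[Definition~2.6]{TBG}, and $\Sy,s\Vdash\varphi$ means $\sem\varphi_\Sy(s)=\top$. Our arguments use only this algebra. We may therefore also let $\Mod$ contain monotone maps $\B^n\to\B$ acting pointwise, such as the threshold operators of the probabilistic logic.

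We call $\Sy$ \emph{continuous} if its algebra is. Finite coalgebras are continuous in all three examples of \citet[Examples~2.7--2.9]{TBG}: transition systems, Markov chains without thresholds, and $(\omega+1)$-valued trees.

\begin{definition}
For $f\in L_{\tau\to\tau}$ and $n<\omega$, put
\[
\LFP^nf=f^n(\bot),\qquad \LFP^\omega f=\sup_{n<\omega}f^n(\bot),\qquad \LFP^\infty f=\LFP f,
\]
and define $\GFP^n$, $\GFP^\omega$ and $\GFP^\infty$ dually. For a sentence $\varphi$, let $\sem\varphi^{\alpha,\beta}$ be its value when every $\mu$ is interpreted by $\LFP^\alpha$ and every $\nu$ by $\GFP^\beta$.
\end{definition}

Equivalently, replace each subformula $\mu X.\psi$ or $\nu X.\psi$ of $\varphi$ by $P(\lambda X.\psi)$, with a fresh variable $P$ for each, and abstract these variables. This gives a closed formula $C_\varphi$ without fixed points such that
\begin{equation}\label{context}
\sem\varphi^{\alpha,\beta}=\sem{C_\varphi}(\LFP^\alpha,\dots,\LFP^\alpha,\GFP^\beta,\dots,\GFP^\beta).
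\end{equation}
Thus $\sem\varphi^{\alpha,\beta}$ increases with $\alpha$ and decreases with $\beta$, where $0<1<\dots<\omega<\infty$.

At a type $\tau$, the symbols $\top,\bot,\land,\lor$ abbreviate their pointwise versions, such as $\lambda\vec X.\,\varphi\vec X\land\psi\vec X$. For finite $n$, the operators $\LFP^n$ and $\GFP^n$ are then definable without fixed points. Applying $C_\varphi$ to them and normalising gives a modal formula $\varphi^{(n)}$, the \emph{$n$-th unfolding} of $\varphi$, whose value is $\sem\varphi^{n,n}$.

\begin{lemma}\label{relation}
Let $K$ and $L$ be algebras for the same symbols, and let $R\subseteq K\times L$ be closed under the operations and under arbitrary joins. Then the two values of every $\nu$-free sentence are related by $R$. If $R$ is also closed under arbitrary meets, this holds for every sentence.
\end{lemma}
\begin{proof}
Relate two functions if they send related arguments to related results. Joins are pointwise, so the relation is closed under joins at every type. By transfinite induction, related maps have related iterates from $\bot$, and hence related least fixed points. Closure under meets gives the same for greatest fixed points. By induction on formulas, related environments now give related values.
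\end{proof}

Finally, we will need to \emph{change the base type}. Let $\theta$ be a sentence and $\tau$ a type. For each $n$-ary symbol $\heartsuit$ in $\theta$, choose a formula $T_\heartsuit$ taking $n$ arguments of type $\tau$ to a result of type $\tau$. Obtain $\theta[\tau;\vec T]$ from $\theta$ by replacing $\bullet$ with $\tau$, the connectives with their pointwise versions, and $\heartsuit(\vec\psi)$ with $T_\heartsuit\vec\psi$. The values of the $T_\heartsuit$ make $L_\tau$ an algebra, whose type hierarchy is part of that of $L$. The value of $\theta[\tau;\vec T]$ in $L$ is the value of $\theta$ in this algebra. The replacement raises the order of each type in $\theta$ by $\ord(\tau)$.

\section{Iteration controlled by a machine}\label{sec:iter}

\begin{definition}
A \emph{counter system} $M$ of dimension $r$ is a finite set of rules $(I,\delta)$ with $I\subseteq\{1,\dots,r\}$ and $\delta\in\{-1,0,1\}^r$. Such a rule leads from $c\in\omega^r$ to $c+\delta$, provided that $c+\delta\in\omega^r$ and $c_i=0$ for all $i\in I$. Let $v(M)$ be the least $m$ such that $M$ has an infinite run from $(0,\dots,0)$ within $\{0,\dots,m\}^r$, and let $v(M)=\omega$ if there is no such $m$.
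\end{definition}

We fix a system $\Omega$ with $v(\Omega)=\omega$, say one that increments a counter forever. We use the simulation of Turing machines by counter machines \citep{Minsky,FMR} in the following form.

\begin{fact}\label{simulation}
From a deterministic Turing machine $D$ and a non-empty word $w$, one can compute in polynomial time a counter system $M_{D,w}$ with the following properties. If $D$ does not halt on $w$, then $v(M_{D,w})=\omega$. If it halts using space $p$, then $v(M_{D,w})\le2^{c(|w|+p)}$, where $c$ depends only on $D$.
\end{fact}

Indeed, the simulating machine loads $w$ and stores the two halves of the tape as numerals. The counter values of a halting computation, and hence its length, are at most exponential in $|w|+p$. Add a step counter, and replace halting by an idle loop which leaves that counter unchanged. Arrange that no instruction jumps to itself, and represent each control state by a counter that holds $1$ when the state is active and $0$ otherwise. One further rule activates the initial state when all counters are zero.

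Our first aim is to define $v(M)$ in the algebra $W$ with lattice $\omega+1$ and one modality, given by $\Next n=n+1$ and $\Next\omega=\omega$. Here $\bot=0$, $\top=\omega$, $\land=\min$ and $\lor=\max$. For $d<\omega$, let
\[
t_d(y)=\begin{cases}0,&\text{if }y\le d,\\ \omega,&\text{otherwise.}\end{cases}
\]
We begin in the algebra $W_N$, for $N<\omega$, which has a second modality $[-]$ interpreted by $t_N$. It helps to read ``at most $N$'' as success, so that $\land$ offers a choice and $\lor$ imposes both requirements.

A monotone formula cannot compare two arbitrary numbers. It can, however, choose a number \emph{together with} the test for being at most that number. For a formula $\psi$ of type $\bullet$ and variables $x:\bullet$ and $h:\bullet\to\bullet$, put
\[
\pick(x,h).\psi\coloneqq\big(\mu h.\lambda x.[x\lor\psi]\big)\bot .
\]

\begin{lemma}\label{pick}
Fix values in $W_N$ for the other free variables of $\psi$. Then $\pick(x,h).\psi$ has value $0$ if $\psi(d,t_d)\le N$ for some $d\le N$, and has value $\omega$ otherwise.
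\end{lemma}
\begin{proof}
The least fixed point $g$ satisfies $g(x)=t_N(x\lor\psi(x,g))$. So it is monotone, takes values in $\{0,\omega\}$, and equals $\omega$ above $N$. If $g(0)=0$, it follows that $g=t_d$ for some $d\le N$. Then $g(d)=0$ gives $\psi(d,t_d)\le N$.

Conversely, suppose that $d\le N$ and $\psi(d,t_d)\le N$. By monotonicity, $t_N(x\lor\psi(x,t_d))\le t_d(x)$ for all $x$. Hence $g\le t_d$, and $g(0)=0$.
\end{proof}

\begin{lemma}\label{ladder}
From $M$ one can compute in polynomial time a $\nu$-free sentence $\xi_M$ of order $2$ such that, for every $N<\omega$, the value of $\xi_M$ in $W_N$ is at most $N$ if and only if $v(M)\le N$.
\end{lemma}
\begin{proof}
The sentence will choose a \emph{ladder}, that is, a sequence $\vec d=(d_0<\dots<d_m)$ with $d_m\le N$, and run $M$ on its rungs. With $\min\varnothing=\omega$, put
\[
u_{\vec d}(y)=\min\{d_{j+1}:j<m,\ y\le d_j\},\qquad
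p_{\vec d}(y)=\min\{d_j:j<m,\ y\le d_{j+1}\}.
\]
These functions are monotone. We have $u_{\vec d}(d_j)=d_{j+1}$ and $p_{\vec d}(d_{j+1})=d_j$ for $j<m$, while $u_{\vec d}(d_m)=\omega$. Encode a configuration $c\in\{0,\dots,m\}^r$ by
\[
\widehat c=(d_{c_1},d_{m-c_1},\dots,d_{c_r},d_{m-c_r}).
\]

\emph{Running $M$.} Take variables $z,u,p:\bullet\to\bullet$ and $X_i,Y_i:\bullet$. Let $(X_i^\delta,Y_i^\delta)$ be $(uX_i,pY_i)$, $(X_i,Y_i)$ or $(pX_i,uY_i)$ according as $\delta_i$ is $1$, $0$ or $-1$. Define
\[
\mathsf{run}\coloneqq\mu R.\lambda X_1Y_1\dots X_rY_r.
\bigwedge_{(I,\delta)\in M}\Big(\bigvee_{i\in I}zX_i\ \lor\ \bigvee_{i=1}^r[X_i^\delta\lor Y_i^\delta]\ \lor\ R\,X_1^\delta Y_1^\delta\dots X_r^\delta Y_r^\delta\Big).
\]
Interpret $z,u,p$ by $t_{d_0},u_{\vec d},p_{\vec d}$. At the argument $\widehat c$, the join of the first two disjuncts for a rule $(I,\delta)$ is $0$ if that rule leads from $c$ to a point of $\{0,\dots,m\}^r$, and is $\omega$ otherwise. In the former case, the recursive call is made at $\widehat{c+\delta}$.

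We claim that $\mathsf{run}(\widehat c)\le N$ if and only if $M$ has an infinite run from $c$ within $\{0,\dots,m\}^r$. If $\mathsf{run}(\widehat c)\le N$, the fixed-point equation gives a successor of $c$ with the same property, and repeating this gives the run. For the converse, let $P(\vec y)=0$ if $\vec y\le\widehat c$ for some $c$ that has such a run, and let $P(\vec y)=\omega$ otherwise. Then $P$ is monotone. With $R=P$, the body of $\mathsf{run}$ has value $0$ at each such $\widehat c$, and so also below it. Thus $P$ is a prefixed point and $\mathsf{run}\le P$. This proves the claim.

\emph{Choosing the ladder.} Define
\begin{align*}
\mathsf{build}\coloneqq{}&\mu G.\lambda x\,h\,u\,p.\ (\mathsf{run}\ x_0\,x\dots x_0\,x)\\
&\quad\land\ \pick(x',h').\Big(h'(\Next x)\lor G\,x'\,h'\,\big(\lambda y.\,uy\land(hy\lor x')\big)\,\big(\lambda y.\,py\land(h'y\lor x)\big)\Big),\\
\xi_M\coloneqq{}&\pick(x_0,z).\ \mathsf{build}\ x_0\ z\ (\lambda y.\top)\ (\lambda y.\top).
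\end{align*}
The arguments of $G$ have order at most $1$, so $\xi_M$ has order $2$.

For a ladder $\vec d$, let $b(\vec d)$ be the value of $\mathsf{build}$ at $(d_m,t_{d_m},u_{\vec d},p_{\vec d})$, with $x_0=d_0$ and $z=t_{d_0}$. By the claim, the first conjunct is at most $N$ exactly when $v(M)\le m$. In the second conjunct, take $(x',h')=(d,t_d)$ with $d\le N$. Then $h'(\Next x)$ is $0$ if $d>d_m$ and is $\omega$ otherwise. When $d>d_m$, the last two arguments of $G$ are $u_{(\vec d,d)}$ and $p_{(\vec d,d)}$. The fixed-point equation and Lemma~\ref{pick} therefore give
\[
b(\vec d)\le N\iff v(M)\le m,\ \text{ or }\ b(\vec d,d)\le N\text{ for some $d$ with }d_m<d\le N .
\]
By induction on $N-d_m$, we obtain $b(\vec d)\le N$ if and only if $v(M)\le m+N-d_m$. For $m=0$, both $u_{\vec d}$ and $p_{\vec d}$ are constantly $\omega$. By Lemma~\ref{pick} again, $\xi_M\le N$ if and only if $v(M)\le N-d_0$ for some $d_0\le N$, that is, if and only if $v(M)\le N$.
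\end{proof}

The modality $[-]$ plays the role of a counter reset in a cost automaton. We remove it by passing the counter as an argument.

\begin{proposition}\label{value}
From $M$ one can compute in polynomial time a $\nu$-free sentence $\theta_M$ of order $3$ whose value in $W$ is $v(M)$.
\end{proposition}
\begin{proof}
Let $T_\Next=\lambda f.\lambda c.\,\Next c\lor f(\Next c)$ and $T_{[-]}=\lambda f.\lambda c.\,f\bot$, and put
\[
\theta_M\coloneqq\big(\xi_M[\bullet\to\bullet;\,T_\Next,T_{[-]}]\big)\bot .
\]
Fix $N<\omega$. Relate $f\in W_{\bullet\to\bullet}$ to $a\in W_N$ if
\[
f(c)\le N\iff c+a\le N\qquad\text{for all }c\le N .
\]
This relation contains $(\top,\top)$ and is closed under arbitrary joins and binary meets. If $f$ is related to $a$ and $c\le N$, then
\begin{align*}
T_\Next fc\le N&\iff c+1\le N\text{ and }f(c+1)\le N\iff c+\Next a\le N,\\
T_{[-]}fc\le N&\iff a\le N\iff c+t_N(a)\le N .
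\end{align*}
So Lemma~\ref{relation} applies. Taking $c=0$ and using Lemma~\ref{ladder}, we find that $\theta_M\le N$ if and only if $v(M)\le N$. The sentence $\theta_M$ does not depend on $N$, so its value is $v(M)$.
\end{proof}

\begin{theorem}\label{iterator}
From a counter system $M$ and a type $\tau$, one can compute in polynomial time closed formulas $\lfp^M$ and $\gfp^M$ of type $(\tau\to\tau)\to\tau$ whose values in every algebra are $\LFP^{v(M)}$ and $\GFP^{v(M)}$. They contain no modalities and have order at most $\ord(\tau)+3$, and $\lfp^M$ is $\nu$-free.
\end{theorem}
\begin{proof}
Put
\[
\lfp^M\coloneqq\lambda f^{\tau\to\tau}.\ \theta_M[\tau;f]\ \land\ \big(\mu G^{\tau\to\tau}.\lambda X.\,X\lor G(fX)\big)\bot .
\]
The second conjunct follows \citet[Example~2.8]{MKT}. The map $X\mapsto\sup_nf^n(X)$ is a fixed point of its defining equation and lies below every other one. So this conjunct has value $\LFP^\omega f$.

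For the first conjunct, regard $L_\tau$ as an algebra with $\Next$ interpreted by $f$. The relation
\[
\{(\LFP^nf,n):n<\omega\}\ \cup\ \{(d,\omega):d\ge\LFP^\omega f\}\ \subseteq\ L_\tau\times W
\]
contains $(\top,\omega)$ and is closed under arbitrary joins and binary meets. It is closed under $\Next$ because $f(\LFP^\omega f)\ge\LFP^\omega f$. By Lemma~\ref{relation} and Proposition~\ref{value}, the first conjunct is related to $v(M)$. Its meet with the second is therefore $\LFP^{v(M)}f$.

For $\gfp^M$, interchange $\top$ with $\bot$, $\land$ with $\lor$, and $\mu$ with $\nu$, and apply the above to the opposite lattice.
\end{proof}

\begin{corollary}\label{jump}
Let $(\Sy,s)$ be any pointed coalgebra, and let $C:\tau\to\bullet$ and $T:\tau\to\tau$ be closed formulas. Suppose that $C(\LFP^\omega T)(s)=\top$, but $C(\LFP^nT)(s)\ne\top$ for all $n<\omega$. Then it is undecidable, given $M$, whether $\Sy,s\Vdash C(\lfp^MT)$.
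\end{corollary}
\begin{proof}
The sentence holds exactly when $v(M)=\omega$. Apply Fact~\ref{simulation}.
\end{proof}

\section{The model-checking problem}

Fix a family $(\Sy_e,s_e)_{e\in E}$ of pointed coalgebras, indexed by a decidable set $E$ of words. It could consist of all finite Markov chains with rational probabilities, or of one infinite system. We assume nothing about how $e$ describes $\Sy_e$.

\begin{definition}
The \emph{model-checking problem} asks, given $e$ and a sentence $\varphi$, whether $\Sy_e,s_e\Vdash\varphi$. The \emph{equality problem} asks, given $e$ and sentences $\varphi,\psi$, whether $\sem\varphi_{\Sy_e}=\sem\psi_{\Sy_e}$.
\end{definition}

Any algorithm that computes the values of sentences, in a notation with decidable equality, solves the equality problem.

\begin{theorem}\label{main}
\leavevmode
\begin{enumerate}
\item Suppose that every $\Sy_e$ is continuous. The model-checking problem is decidable if and only if it is decidable for modal formulas and there is a computable function $N$ such that
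\[
\Sy_e,s_e\Vdash\varphi\iff\Sy_e,s_e\Vdash\varphi^{(n)}\qquad\text{for all $e$, all sentences $\varphi$ and all }n\ge N(e,\varphi).
\]
\item With no continuity assumption, the equality problem is decidable if and only if it is decidable for modal formulas and there is a computable function $N$ such that
\[
\sem\varphi_{\Sy_e}=\sem{\varphi^{(n)}}_{\Sy_e}\qquad\text{for all $e$, all sentences $\varphi$ and all }n\ge N(e,\varphi).
\]
\item In either case, suppose that the problem is decidable in space $g$, where $g$ is non-decreasing and $g(\ell)\ge\ell$. Then there is a constant $c$ such that $N$ can be chosen with
\[
N(e,\varphi)\le2^{c\,g(c\ell^c)},\qquad\text{where }\ell=|e|+|\varphi|.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{iterator} controls only the stages up to $\omega$ of an iteration. A fixed point may need more stages than that, even in a continuous algebra, when $\mu$ and $\nu$ alternate. The next two lemmas deal with this. Each gives the inequalities
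\begin{equation}\label{sandwich}
\sem\varphi^{n,\omega}\ \le\ \sem\varphi\ \le\ \sem\varphi^{\omega,n}\qquad\text{for all sentences $\varphi$ and all }n<\omega .
\end{equation}

\begin{lemma}\label{continuous}
Every continuous algebra satisfies \eqref{sandwich}.
\end{lemma}
\begin{proof}
We relate elements $d\in L_\tau$ to increasing sequences $(a_m)_{m<\omega}$ in $L_\tau$, by induction on $\tau=\tau_1\to\dots\to\tau_k\to\bullet$. Write $d\lhd(a_m)$ if
\[
d\,e_1\dots e_k\le\sup_m a_m\,b_{1,m}\dots b_{k,m}\qquad\text{whenever }e_i\lhd(b_{i,m})\text{ for all }i .
\]
This is a logical relation, with sequences applied termwise. The elements related to a given sequence are closed downwards and under joins. By continuity, each operation is related to its constant sequence. Induction on formulas then shows that each closed formula without fixed points is related to its constant sequence.

We claim that $\LFP\lhd(\LFP^m)$. Let $f\lhd(f_m)$, put $a_m=f_m^m(\bot)$, and let $d$ be the largest element with $d\lhd(a_m)$. Then $fd\lhd(f_ma_m)$, and $f_ma_m\le a_{m+1}$. For related arguments we obtain
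\[
fd\,\vec e\ \le\ \sup_ma_{m+1}\vec b_m\ \le\ \sup_ma_{m+1}\vec b_{m+1}.
\]
Hence $fd\lhd(a_m)$, so $fd\le d$ and $\LFP f\le d$. This proves the claim.

Since $\GFP^n$ is definable without fixed points, \eqref{context} now gives
\[
\sem\varphi\le\sem\varphi^{\infty,n}\le\sup_m\sem\varphi^{m,n}\le\sem\varphi^{\omega,n}.
\]
The other inequality is dual.
\end{proof}

\begin{lemma}\label{stationary}
Let $L$ be an algebra in which it is decidable whether two sentences have the same value. Then $\sem\varphi=\sem\varphi^{\omega,\omega}$ for every sentence $\varphi$. In particular, $L$ satisfies \eqref{sandwich}.
\end{lemma}
\begin{proof}
Call an element of $L_\tau$ \emph{definable} if it is the value of a closed formula. By Theorem~\ref{iterator}, $\LFP^\omega$ and $\GFP^\omega$ are definable. For all definable $C:\tau\to\bullet$ and $T:\tau\to\tau$,
\begin{equation}\label{stable}
C(\LFP^\omega T)=C(\LFP^nT)\qquad\text{for some }n<\omega .
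\end{equation}
Otherwise $C(\lfp^MT)$ and $C(\lfp^\Omega T)$ would have the same value exactly when $v(M)=\omega$, and we could decide the halting problem.

We relate arbitrary elements $d\in L_\tau$ to definable elements $a\in L_\tau$, by induction on $\tau=\tau_1\to\dots\to\tau_k\to\bullet$. Write $d\sqsubseteq a$ if $d\,e_1\dots e_k\le a\,b_1\dots b_k$ whenever $e_i\sqsubseteq b_i$ for all $i$. The elements related to a given $a$ are closed downwards and under joins. The value of a formula in an environment of definable elements is definable, and the operations are monotone. So induction on formulas shows that each closed formula without fixed points is related to itself.

We claim that $\LFP\sqsubseteq\LFP^\omega$ and $\GFP\sqsubseteq\GFP^\omega$. Let $f\sqsubseteq T$. Put $a=\LFP^\omega T$, and let $d$ be the largest element with $d\sqsubseteq a$. For definable $\vec b$, apply \eqref{stable} to $C=\lambda X.\,TX\vec b$. For some $n$, this gives
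\[
Ta\,\vec b=T(\LFP^nT)\,\vec b\le a\,\vec b .
\]
Since $fd\sqsubseteq Ta$, it follows that $fd\sqsubseteq a$. Thus $fd\le d$, and so $\LFP f\sqsubseteq a$. For greatest fixed points, $\GFP f\le f^n(\top)\sqsubseteq T^n(\top)$ for every $n$. Infima are pointwise, so $\GFP f\sqsubseteq\GFP^\omega T$.

By \eqref{context}, we have $\sem\varphi\le\sem\varphi^{\omega,\omega}$. The hypothesis also holds in the opposite algebra, by dualising sentences, and this gives the reverse inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
In (1) and (2), the stated conditions give an algorithm: replace each input sentence $\varphi$ by $\varphi^{(N(e,\varphi))}$ and solve the problem for modal formulas.

We prove the two converses and (3) together. Suppose that the problem is decidable. By Lemma~\ref{continuous} in case (1), and by Lemma~\ref{stationary} in case (2), the algebra of each $\Sy_e$ satisfies \eqref{sandwich}. In case (1), say that two elements of this algebra \emph{agree} if both or neither take the value $\top$ at $s_e$. In case (2), say that they agree if they are equal. In both cases agreement of sentences is decidable. Moreover, if $a\le b$ agree, then all elements between $a$ and $b$ agree with each other.

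For counter systems $M$ and $M'$, obtain $\varphi^{M,M'}$ from $\varphi$ by replacing every $\mu X.\psi$ with $\lfp^M(\lambda X.\psi)$ and every $\nu X.\psi$ with $\gfp^{M'}(\lambda X.\psi)$. By Theorem~\ref{iterator}, this sentence is computable in polynomial time and has value $\sem\varphi^{v(M),v(M')}$.

Let $D$ be the following Turing machine. On input $w=(D',e,\varphi)$, where $D'$ is the code of a Turing machine, it computes $M=M_{D',w}$ and decides whether $\varphi^{M,\Omega}$ and $\varphi^{\Omega,M}$ agree on $\Sy_e$. It halts if they do, and loops forever otherwise.

Now fix $e$ and $\varphi$, and run $D$ on $w=(D,e,\varphi)$, so that $M=M_{D,w}$. If $D$ did not halt, we would have $v(M)=\omega$. Both sentences would then have value $\sem\varphi^{\omega,\omega}$, so they would agree and $D$ would halt. Therefore $D$ halts. It follows that $m=v(M)$ is finite and that $\sem\varphi^{m,\omega}$ and $\sem\varphi^{\omega,m}$ agree.

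By \eqref{sandwich}, $\sem\varphi$ lies between these two elements. By monotonicity in the superscripts, so does $\sem{\varphi^{(n)}}=\sem\varphi^{n,n}$ for every $n\ge m$. Hence $\varphi$ and $\varphi^{(n)}$ agree for all $n\ge m$.

Let $p$ be the space used by $D$ on $w$, and let $N(e,\varphi)=2^{c_0(|w|+p)}\ge m$ be the bound of Fact~\ref{simulation} for the fixed machine $D$. This function is computable, since $D$ halts on $w$. Finally, $|w|=O(\ell)$, and $D$ makes a polynomial-time computation followed by at most two calls to the given algorithm, on inputs of polynomial length. This gives the bound in (3).
\end{proof}

The sentences submitted to the algorithm in this proof have order at most $\ord(\varphi)+3$, and Lemma~\ref{continuous} does not use decidability. We have therefore also proved the following.

\begin{corollary}\label{orders}
Suppose that every $\Sy_e$ is continuous and that model checking is decidable for sentences of order at most $k+3$. Then a computable unfolding bound as in Theorem~\ref{main}(1) exists for sentences of order at most $k$.
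\end{corollary}

\begin{remark}
In the continuous case, decidability at order $3$ thus forces every formula of the coalgebraic $\mu$-calculus to be settled by finite unfolding. Some increase in order is necessary. Order $0$ is decidable on finite Markov chains \citep{CKP}, yet ``a fair coin eventually shows heads'' has value $1$ and none of its unfoldings does.
\end{remark}

\section{Finiteness and the top-value problem}

For a coalgebra $\Sy$, let $A(\Sy)\subseteq\B^S$ be the set of values of modal formulas. Suppose that $\Mod$ and $A(\Sy)$ are finite. Then $A(\Sy)$ is a finite subalgebra, closed under all joins and meets. By Lemma~\ref{relation}, applied to the graph of its inclusion, every sentence can be evaluated in $A(\Sy)$. Model checking on $\Sy$ is then decidable. We prove two converses, neither of which assumes continuity.

\begin{theorem}\label{negation}
Let $\B$ be a complete chain with an order-reversing involution $\neg$, let $\Mod$ be finite, and let $(\Sy,s)$ be a pointed coalgebra. Suppose that:
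\begin{enumerate}
\item for each operation $f$ of $\B^S$, its dual $\bar f(y_1,\dots,y_n)=\neg f(\neg y_1,\dots,\neg y_n)$ is an operation;
\item there is a closed formula $\mathsf{le}:\bullet\to\bullet\to\bullet$ such that, for all $a,b\in\B^S$, we have $(\mathsf{le}\,(\neg a)\,b)(s)=\top$ if and only if $a\le b$.
\end{enumerate}
Then model checking on $(\Sy,s)$ is decidable if and only if $A(\Sy)$ is finite.
\end{theorem}
\begin{proof}
Suppose that $A=A(\Sy)$ is infinite. Let $A_0=\varnothing$, and let $A_{n+1}$ consist of the results of applying one operation, possibly nullary, to elements of $A_n$. Each $A_n$ is finite, and their union is $A$.

Let $\tau=(\bullet\to\bullet\to\bullet)\to\bullet$. For an operation $f$ of arity $j$ and variables $Q:\tau$ and $k:\bullet\to\bullet\to\bullet$, put
\[
\psi_f\coloneqq Q\big(\lambda x_1y_1.\cdots Q(\lambda x_jy_j.\ k\,f(\vec x)\,\bar f(\vec y))\cdots\big).
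\]
Let $T_\exists=\lambda Qk.\bigvee_f\psi_f$ and $T_\forall=\lambda Qk.\bigwedge_f\psi_f$. By induction on $n$,
\[
(\LFP^nT_\exists)\,k=\sup_{a\in A_n}k\,a\,(\neg a),\qquad(\GFP^nT_\forall)\,k=\inf_{a\in A_n}k\,a\,(\neg a).
\]
Define
\[
C\coloneqq\lambda Q.\ (\gfp^\Omega T_\forall)\big(\lambda xy.\ Q(\lambda x'y'.\ \mathsf{le}\,y\,x'\land\mathsf{le}\,y'\,x)\big).
\]
Then $C(\LFP^nT_\exists)(s)$ is the infimum over $a\in A$ of the supremum over $b\in A_n$ of a value which is $\top$ exactly when $a=b$. Since $\B$ is a chain and $A_n$ is a finite proper subset of $A$, this infimum is not $\top$. At stage $\omega$, the element $b$ ranges over all of $A$, and the infimum is $\top$. Apply Corollary~\ref{jump}.
\end{proof}

\citet{MO} showed that model checking a fragment of HFL is undecidable on context-free processes. For the full logic, every infinite behaviour suffices.

\begin{corollary}
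Consider a labelled transition system over a finite alphabet, with every state reachable from the initial state. The set of HFL sentences that hold at the initial state is decidable if and only if the system is bisimilar to a finite one.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{negation} with $\B=\{0,1\}$, the modalities $\langle a\rangle$ and $[a]$, and
\[
\mathsf{le}=\lambda yx.\,\nu Z.\,(y\lor x)\land\bigwedge_a[a]Z .
\]
If the Boolean algebra $A(\Sy)$ is finite, its atoms partition the states. This partition is a bisimulation, because $\langle a\rangle P$ is a union of atoms for each atom $P$. Conversely, modal formulas are invariant under bisimilarity, so finitely many bisimilarity classes give finitely many values.
\end{proof}

Over $\omega+1$, we need neither duals nor comparisons.

\begin{theorem}\label{omega}
Let $\B=\omega+1$, let $\Mod$ be finite, and let $\Sy$ be a finite coalgebra. Suppose that for each state $t$ there is a modal formula $\chi_t$ with value $\omega$ at $t$ and $0$ elsewhere. Then it is decidable, given $s$ and $\varphi$, whether $\Sy,s\Vdash\varphi$ if and only if $A(\Sy)$ is finite. If $A(\Sy)$ is infinite, the problem is undecidable already for $\nu$-free sentences of order at most $3$.
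\end{theorem}
\begin{proof}
Put $A=A(\Sy)$ and $A_t=\{a(t):a\in A\}$. Formulas of the form $\bigvee_t(\chi_t\land\psi_t)$ show that $A=\prod_tA_t$.

For a modality $\heartsuit$ of arity $j$ and a state $s$, the set $\{\vec a\in A^j:\heartsuit(\vec a)(s)<\omega\}$ is downward closed in a finite product of well-orders. By Dickson's lemma, it is a finite union of boxes $\prod_{i,t}I_{i,t}$, where $I_{i,t}$ is a non-empty initial segment of $A_t$. If $I_{i,t}$ has a maximum, let $\psi_{i,t}$ be a modal formula taking that value at $t$. Otherwise $I_{i,t}$ consists of all the finite elements of $A_t$, and we let $\psi_{i,t}$ be the variable $X$. Associate with the box the formula
\[
\chi_s\land\heartsuit\Big(\bigvee_t(\chi_t\land\psi_{1,t}),\ \dots,\ \bigvee_t(\chi_t\land\psi_{j,t})\Big).
\]
Obtain $T$ by taking the disjunction of these formulas, over all modalities, states and boxes, and abstracting $X$. If $a\in A$ has only finite entries, then so does $Ta\in A$, since each argument tuple lies in its box. Hence all entries of $\LFP^nT$ are finite for $n<\omega$.

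We claim that for each modal formula $\psi$ there is an $n<\omega$ such that $\sem\psi(s)\le(\LFP^nT)(s)$ whenever $\sem\psi(s)$ is finite. We argue by induction on $\psi$. The cases $\top$ and $\bot$ are immediate. The value of a conjunction or disjunction at $s$ is the value of one of its arguments. For $\heartsuit(\psi_1,\dots,\psi_j)$, choose $n$ that works for all the $\psi_i$. If the value at $s$ is finite, then the argument tuple lies in one of the boxes for $\heartsuit$ and $s$. It is bounded by the argument tuple of that box's formula at $X=\LFP^nT$. So $n+1$ works.

If $A$ is infinite, then some $A_s$ is infinite, and the claim gives $(\LFP^\omega T)(s)=\omega$. Apply Corollary~\ref{jump} with $\tau=\bullet$ and $C=\lambda X.X$.
\end{proof}

In general, the unfolding condition of Theorem~\ref{main}(2) cannot be replaced by finiteness of $A(\Sy)$.

\begin{example}\label{infinite}
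We construct a complete chain $\B$ with three unary monotone operations, such that the equality problem is decidable and modal formulas take infinitely many values. This is the algebra of the one-state coalgebra for the identity functor, with predicate liftings given by postcomposition.

Let $K=\{0,1,2\}^\omega$, ordered lexicographically, with the operations $u\mapsto cu$ for $c\in\{0,1,2\}$. Consider a congruence on $K$ whose classes are intervals with least and greatest elements. Its quotient map has both adjoints, so it preserves all joins and meets. By Lemma~\ref{relation}, it preserves the values of sentences. Truncation to $j$ letters is such a map onto a finite algebra. We can therefore compute any prefix of the value of a sentence in $K$.

Enumerate the sentences effectively as $\varphi_2,\varphi_3,\dots$, and let $p_j$ be the prefix of length $j$ of the value of $\varphi_j$. Call a finite word \emph{bad} if it has some $p_j$ as a factor, and \emph{good} otherwise. This is decidable. Identify two elements of $K$ if they are equal or share a bad prefix. This is a congruence of the above kind, and we let $\B$ be its quotient. The value of $\varphi_j$ in $\B$ is the set of extensions of the shortest bad prefix of $p_j$. So the equality problem is decidable.

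It remains to count good words, as is standard for sparse sets of forbidden factors \citep[compare][]{Miller}. Let $g_n$ be the number of good words of length $n$. A bad one-letter extension of a good word ends in some $p_j$, so
\[
g_{n+1}\ge3g_n-\sum_{i<n}g_i .
\]
By induction, $g_{n+1}\ge2g_n$, and there are good words $w$ of every length. The value $w0^\omega$ of the modal formula $w\bot$ has a bad prefix, as the value of every sentence does, and the shortest one is longer than $w$. Hence modal formulas take infinitely many values in $\B$. \qed
\end{example}

We finish with $(F,\B)$-automata. Such an automaton $\mathbb A$ assigns a value $\mathbb A(q_0,w)\in\B$ to each word $w$, and $\mathrm{val}(\mathbb A)$ is the supremum of these values. For a finite automaton, under their assumptions on $F$ and on supports, \citet[Theorem~3.4 and its proof]{TBG} construct a finite coalgebra $\Sy_{\mathbb A}$, a modal formula $\checkmark$, and closed formulas $f_c:\bullet\to\bullet$ of order $1$ without fixed points, such that
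\[
\sem{f_{w_1}(\cdots(f_{w_n}\checkmark)\cdots)}(q_0)=\mathbb A(q_0,w_1\dots w_n).
\]
Their reduction yields undecidability when the top-value problem is undecidable for a class of automata. Over a chain, one automaton whose top value is not attained is already enough.

\begin{corollary}
In this setting, let $\B$ be a chain. Suppose that $\mathrm{val}(\mathbb A)=\top$ but no word has value $\top$. Then model checking on $(\Sy_{\mathbb A},q_0)$ is undecidable for $\nu$-free sentences of order at most $4$.
\end{corollary}
\begin{proof}
Let $T=\lambda GX.\,X\lor\bigvee_cG(f_cX)$ and $C=\lambda G.\,G\checkmark$. For $n\le\omega$, we have $C(\LFP^nT)(q_0)=\sup_{|w|<n}\mathbb A(q_0,w)$. Apply Corollary~\ref{jump}.
\end{proof}

Consequently, over a chain, whenever model checking on $\Sy_{\mathbb A}$ is decidable, the formula expressing $\mathrm{val}(\mathbb A)=\top$ also expresses that some word has value $\top$. This answers \citet[Question~4.3]{TBG} in those cases.

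\section{Future work}

\begin{question}
Can $k+3$ be replaced by $k+2$ in Corollary~\ref{orders}?
\end{question}

The sentence $\xi_M$ has order $2$. The third order is used only to remove the modality $[-]$.

\begin{question}
What replaces Theorem~\ref{main}(1) for discontinuous modalities?
\end{question}

If model checking is decidable, our proof still shows that sufficiently deep unfoldings agree with $\sem\varphi^{\omega,\omega}$. Without continuity or a decidable equality problem, it gives no control over later stages.

\begin{question}
For which lattices and modalities is model checking decidable for safe formulas?
\end{question}

Our construction passes functions that contain free variables of type $\bullet$ as arguments, which the safety restriction on recursion schemes forbids. The theorem of \citet[Theorem~3.1]{BCCP} suggests that safe formulas admit a more generous criterion.

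\end{document}
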